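\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Mh}{\widehat M}
\newcommand{\Mt}{\widetilde M}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Honest inference for many local extrema in Gaussian noise: counting below the detection limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a function has many local extrema, each may be too weak to detect by itself. A Gaussian process posterior still reports how many there are and where they probably lie. We study how much of this can be confirmed without trusting the prior, given $n$ observations with independent Gaussian errors of known standard deviation $\sigma$. We construct a lower confidence bound for the number of local extrema that is valid for every function and every $n$. Up to an error $o(n)$, it counts all extrema of height much larger than $\sigma/\sqrt{\log n}$, and no valid bound has finer resolution. The multiresolution bound needs heights of order $\sigma\sqrt{\log n}$. We then consider stationary Gaussian signals sampled at a fixed rate, with positive spectral density and rapidly decaying covariance, and determine the best possible performance up to constants. For $1\le\sigma\le n^{1/8}$, the fraction of extrema that must go uncounted has order $\sqrt{\log(2\sigma)/\log n}$. For $n^{1/8}\le\sigma\le cn^{1/4}$, the number that can be counted has order $n^{3/2}/\sigma^4$, and for $\sigma\ge Cn^{1/4}$ it is zero. Finally, we construct intervals of bounded length for the extrema, with the proportion of false intervals controlled for every function. For every stationary ergodic signal at a fixed noise level, they include asymptotically as many true intervals as any procedure that knows the law of the signal and works at a smaller error level.
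\end{abstract}

\noindent{\bf Keywords:} Local extrema, Gaussian process, lower confidence bound, deconvolution, false coverage proportion

\section{Introduction}

The number and positions of the peaks of a curve are often what an experiment is meant to reveal. \cite{li2021} studied this problem with the derivative-constrained Gaussian process prior of \cite{yu2023}, indexing all local extrema by one parameter. Their aim was Bayesian uncertainty quantification with a frequentist justification when the number of extrema is unknown. Their theory concerns a fixed smooth function, whose extrema all eventually stand far above the noise. They raised the case of many extrema as an open direction, and their supplement shows that estimating the number is delicate for a function with 100 extrema and 300 observations.

With many extrema, the information about each one need not grow with the sample size. The posterior then rests heavily on the prior. Under a stationary Gaussian prior, for instance, the covariance determines the rate of extrema even if none is visible. The frequentist question is how much of such a conclusion is supported by the data alone.

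There is a well-developed theory of statements about extrema that hold for all functions. \cite{donoho1988} showed that the number of modes admits lower confidence bounds but no nontrivial upper ones. Multiscale methods give such bounds, together with intervals that contain extrema \citep{davies2001,dumbgen2001,dumbgen2008,schmidt2013}; see also \cite{paul2025} for a single mode. These methods rely on features that are individually significant. Peak detection with false discovery rate control has likewise been analysed for strong peaks \citep{schwartzman2011}. For a bounded signal and a fixed noise level, the multiresolution bound counts $O(n/\log n)$ extrema, even if the true number is proportional to $n$ (Remark~\ref{rem:multi}).

In this article we show that individual significance is unnecessary, and we find the limits that take its place. The errors are independent and Gaussian with known standard deviation $\sigma$. Our procedures are valid for every regression function in finite samples. Assumptions on the signal are used only to assess their power.

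First, we give a lower confidence bound that counts, up to $o(n)$, all extrema of height much larger than $\sigma/\sqrt{\log n}$, and we prove that this resolution is optimal (Theorems~\ref{thm:count} and~\ref{thm:lower}). It is finer than that of the multiresolution bound by a factor $\log n$. In particular, the bound is exact to first order for every stationary signal at any fixed noise level.

Second, we treat a class of stationary Gaussian signals sampled at a fixed rate, which includes the squared exponential and Mat\'ern kernels (Theorem~\ref{thm:gauss}). For $\sigma\ge1$, almost all extrema can be counted if and only if $\sigma=n^{o(1)}$. A positive fraction can be counted up to $\sigma\asymp n^{1/8}$. Beyond that point the optimal count has order $n^{3/2}/\sigma^4$, until it drops to zero at $\sigma\asymp n^{1/4}$. One procedure attains all these orders without knowing the kernel.

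Third, we turn to locations (Theorem~\ref{thm:locate}). We report intervals spanning a bounded number of design points, of which at most a fraction $\gamma$ are false. For every stationary ergodic signal and fixed $\sigma$, we obtain asymptotically as many true intervals as a Bayesian who knows the true prior and works at any level $\gamma'<\gamma$. In this regime, validity for all functions has no first-order cost.

The tools come from work on independent normal means. There it is known that nonzero means can be counted without being identified \citep{meinshausen2006,jin2008,brennan2020}. The closest result to our Theorems~\ref{thm:count} and~\ref{thm:lower} is that of \cite{carpentier2019}, who obtained sharp separation rates for testing sparsity. The scale $(\log n)^{-1/2}$ is characteristic of Gaussian deconvolution \citep{carroll1988} and of the stability of Cram\'er's decomposition theorem \citep{maloshevskii1968}. We use polynomial approximation and moment matching as developed by \cite{lepski1999} and \cite{cai2011}; see \cite{juditsky2002} for tests of monotonicity and \cite{kania2025} for tolerant testing. Theorem~\ref{thm:locate} follows the compound decision idea of \cite{robbins1951}, as used in multiple testing by \cite{sun2007} and for windows of a sequence by \cite{weissman2005}. Related frequentist guarantees for empirical Bayes and average coverage are given by \cite{cai2014}, \cite{ignatiadis2022} and \cite{armstrong2022}. To our knowledge, the counting limits for local extrema and the optimality of the intervals are new.

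\textbf{Organization.} Section~\ref{sec:methods} describes the model and the procedures. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limitations. All proofs are in the Appendix.

\section{Methods}\label{sec:methods}

\subsection{Model and number of local extrema}

We observe
\begin{equation}\label{eq:model}
y_i=f(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $x_1<\dots<x_n$ are fixed, the $\epsilon_i$ are independent $N(0,1)$, and $\sigma>0$ is known. The function $f$ is arbitrary. Write $\theta_i=f(x_i)$. Whenever $\theta$ is taken to be random, it is independent of the noise.

For a vector $v$ and $\delta\ge0$, a \emph{$\delta$-chain} is a sequence of indices $i_1<\dots<i_k$ such that the differences $v_{i_{l+1}}-v_{i_l}$ alternate in sign and exceed $\delta$ in absolute value. Let $M_\delta(v)$ be the maximum of $(k-2)_+$ over all $\delta$-chains. We call it the number of local extrema of height greater than $\delta$. The number $M(v)=M_0(v)$ counts the sign changes among the nonzero increments of $v$.

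A continuous $f$ has at least $M(\theta)$ local extrema. The piecewise linear interpolant of $\theta$ changes direction exactly $M(\theta)$ times and gives the same law of the data. Thus $M(\theta)$ is the most that can be claimed. Fix $\alpha\in(0,1)$. A possibly randomized statistic $\Mt$ is \emph{honest} if
\[
\PP_\theta\{\Mt\le M(\theta)\}\ge1-\alpha\qquad\text{for all }\theta\in\RR^n .
\]

The following properties reduce the count to short windows.

\begin{lem}\label{lem:count}
Let $v\in\RR^N$ and $\delta,\delta'\ge0$.

(i) If $\|v-v'\|_\infty\le\delta/2$, then $M_{\delta+\delta'}(v)\le M_{\delta'}(v')$.

(ii) Changing one coordinate of $v$ changes $M_\delta(v)$ by at most $2$.

(iii) If $v$ is the concatenation of $v'$ and $v''$, then $0\le M_\delta(v)-M_\delta(v')-M_\delta(v'')\le2$.

(iv) Replacing $v$ by its averages over consecutive disjoint blocks does not increase $M$.

(v) Let $3\le K\le N$ and $v^{[j]}=(v_{j+1},\dots,v_{j+K})$ for $0\le j\le N-K$. Then
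\[
\frac1{K-2}\sum_jM(v^{[j]})\le M(v),\qquad
\frac1{K-2}\sum_jM_\delta(v^{[j]})\ge M_\delta(v)-\frac{2N}K-2K-2 .
\]
\end{lem}

\subsection{A lower confidence bound for the number}\label{sec:bound}

For a bounded measurable $\psi:\RR^K\to\RR$, let $\bar\psi(v)=\EE\psi(v+\epsilon)$ with $\epsilon\sim N(0,I_K)$. We call $\psi$ a \emph{certificate} if $\bar\psi(v)\le M(v)$ for all $v\in\RR^K$. A certificate may be very noisy on one window, but its average over many windows is accurate. We build certificates from two families of \emph{base functions}.

The first family removes the noise from a slightly smoothed count. Fix an even Schwartz probability density $h$ with $h(0)>0$ whose Fourier transform $\hat h$ is supported in $[-1,1]$, and let $U$ have density $h$. Let $\kappa_\Omega$ be the function with Fourier transform $\hat h(\omega/\Omega)e^{\omega^2/2}$. For $K\ge3$ and $\Omega,\delta\in\{2^j:j\in\ZZ\}$, define on $\RR^K$
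\[
\psi_{K,\Omega,\delta}=M_\delta*\kappa_\Omega^{\otimes K}-2Kp,\qquad p=\PP(|U|>\Omega\delta/2).
\]

The second family estimates moments of two consecutive increments. For $v\in\RR^3$ write $a=v_2-v_1$ and $b=v_3-v_2$, so that $M(v)=\ind\{ab<0\}$. Let $W(a,b)=e^{-(a^2+b^2)/16}$.

\begin{lem}\label{lem:base}
There is a constant $C_0\ge2$, depending only on $h$, such that the following hold.

(i) $\|\kappa_\Omega\|_1\le C_0e^{\Omega^2}$ for all $\Omega>0$. Moreover,
\[
M_{2\delta}-4Kp\le\bar\psi_{K,\Omega,\delta}\le M,\qquad
\|\psi_{K,\Omega,\delta}\|_\infty\le3K(C_0e^{\Omega^2})^K .
\]

(ii) For all integers $i,j\ge0$ there is a function $\psi_{ij}$ on $\RR^3$ with
\[
\bar\psi_{ij}(v)=a^ib^jW(a,b),\qquad\|\psi_{ij}\|_\infty\le C_0\,8^{(i+j)/2}\sqrt{i!\,j!}.
\]
\end{lem}

Each base function is indexed by integers, either $(K,\log_2\Omega,\log_2\delta)$ or $(i,j)$. Give it a weight $w(\psi)$ proportional to the product of $(1+|\text{index}|)^{-2}$ over its indices, with all the weights summing to one.

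To allow for wide extrema we also average over blocks. For $1\le\ell\le n$ put $N=\lfloor n/\ell\rfloor$. Let $y^{(\ell)}$ and $\theta^{(\ell)}$ be the vectors of averages over the first $N$ blocks of length $\ell$, and let $z=\sqrt\ell\,y^{(\ell)}/\sigma$. For a base function $\psi$ on $\RR^K$ set
\[
S_\ell(\psi)=\frac1{K-2}\sum_{j=0}^{N-K}\psi(z^{[j]}),\qquad
t_\ell(\psi)=\|\psi\|_\infty\sqrt{18N\log\frac{2\ell(\ell+1)}{\alpha w(\psi)}} .
\]
Our bound is
\begin{equation}\label{eq:Mhat}
\Mh=\min\Big[n,\ \sup\sum_k\{c_kS_\ell(\psi_k)-|c_k|\,t_\ell(\psi_k)\}\Big].
\end{equation}
The supremum is over all $\ell$ and all certificates $\sum_kc_k\psi_k$ that are finite linear combinations of base functions with a common $K\le N$. The empty combination is allowed, so $\Mh\ge0$. The results below remain true if the supremum is restricted to the explicit certificates used in the proofs.

\subsection{Intervals for the locations}\label{sec:intervals}

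Fix an integer $r\ge2$ and a level $\gamma\in(0,1)$. A \emph{claim} consists of an index interval $I=\{i,\dots,i+k\}$ with $2\le k\le r$ and a sign $e\in\{-1,1\}$. It is \emph{true} if there are $i_1<i_2<i_3$ in $I$ with
\[
e\theta_{i_2}>\max(e\theta_{i_1},e\theta_{i_3}).
\]
A continuous $f$ then has a local maximum ($e=1$) or minimum ($e=-1$) in $(x_i,x_{i+k})$. A \emph{report} is a set of claims in which two intervals of the same sign share at most an endpoint. Its true claims therefore refer to distinct extrema. Let $R$ be the number of claims in a report and $V$ the number of false ones. Note that $R\le n$.

A \emph{rule} $q$ of length $K$ maps $\RR^K\times[0,1]$ to reports on $\{1,\dots,K\}$. Its second argument is a uniform variable $\upsilon$ used for randomization. A rule is \emph{simple} if it is constant on the cells of a finite partition into boxes with rational or infinite endpoints. There are countably many simple rules.

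To apply $q$ to the data, take $K$ consecutive stretches of $\lfloor n/K\rfloor$ indices, numbered $o=0,\dots,K-1$. In stretch $o$, use every window $\{j+1,\dots,j+K\}$ that lies in the stretch and has $j\equiv o\pmod K$. These windows are disjoint. Apply $q$ to $y^{[j]}/\sigma$ in each one, with independent randomization, and let $R_q$ be the total number of claims.

We next bound the number of true claims from below. Let $F_q(v)$ be the expected number of claims in $q(v+\epsilon,\upsilon)$ that are true for $v$. For integers $m\ge1$ put
\[
F_{q,m}(v)=\inf_{v'}\{F_q(v')+m\|v-v'\|_1\},\qquad
\psi_{q,m}=F_{q,m}*\kappa_\Omega^{\otimes K}-\frac1m,\qquad\Omega=Km^2\,\EE|U|.
\]
Enumerate the pairs $(q,m)$ with $q$ simple. For the $k$th pair let
\[
\widehat T_k=\sum_{\text{windows}}\psi_{q,m}(y^{[j]}/\sigma)-(\|\psi_{q,m}\|_\infty+K)\sqrt{2n\log\{nk(k+1)/\alpha\}} .
\]
Among the pairs with $k\le n$ and $\widehat T_k\ge(1-\gamma)R_q$, choose one with the largest $\widehat T_k$ and output its report. If there is no such pair, output the empty report.

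\section{Theoretical results}\label{sec:theory}

\subsection{Non-asymptotic analysis for arbitrary functions}

\begin{thm}\label{thm:count}
There is a constant $C$, depending only on $h$, with the following property. For every $n$ and every $f$ in model~\eqref{eq:model}, with probability at least $1-\alpha$, we have $\Mh\le M(\theta)$ and
\begin{equation}\label{eq:oracle}
\Mh\ge M_\delta(\theta^{(\ell)})-\frac{CN\sigma}{\delta\sqrt{\ell\log N}}-CN^{3/4}\sqrt{\log(2\ell/\alpha)}
\end{equation}
simultaneously for all $\ell$ with $N=\lfloor n/\ell\rfloor\ge3$ and all $0<\delta\le\sigma\sqrt{(\log N)/\ell}$.
\end{thm}

With $\ell=1$ this gives $M_\delta(\theta)-o(n)\le\Mh\le M(\theta)$ whenever $\delta\sqrt{\log n}/\sigma\to\infty$. Values of $\delta$ above the stated range are covered because $M_\delta$ decreases in $\delta$.

Larger $\ell$ handles functions with far fewer than $n$ extrema. Suppose $f$ is alternately above $\delta$ and below $-\delta$ on $J$ runs of at least $2\ell$ design points, where $n=O(J\ell)$ and $\log n=o(\sqrt J)$. Then \eqref{eq:oracle} gives $\Mh\ge(1-o(1))J$ as soon as the signal-to-noise ratio $\ell\delta^2/\sigma^2$ of one extremum is much larger than $1/\log J$. This ratio may tend to zero.

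\begin{cor}\label{cor:stat}
Let $\theta$ be the first $n$ terms of a fixed stationary sequence, and let $\sigma=o(\sqrt{\log n})$. For every $\eta>0$,
\[
\PP\{M(\theta)-\eta n\le\Mh\le M(\theta)\}\ge1-\alpha-o(1).
\]
\end{cor}

The corollary needs no moment or mixing condition, and it allows ties. The next theorem shows that the resolution in Theorem~\ref{thm:count} cannot be improved.

\begin{thm}\label{thm:lower}
For every $A>0$ there is $c>0$ such that the following holds with $\delta=A\sigma/\sqrt{\log n}$. For any sequence of honest bounds $\Mt$, there are vectors $\theta\in\RR^n$ with $M_\delta(\theta)=M(\theta)$ and
\[
\PP_\theta\{\Mt\le M_\delta(\theta)-cn\}\ge1-\alpha-o(1).
\]
\end{thm}

\begin{remark}\label{rem:multi}
The multiresolution approach of \cite{davies2001} minimizes $M(v)$ subject to $|\sum_I(y_i-v_i)|\le\sigma\sqrt{\tau|I|\log n}$ on intervals $I$, with a constant $\tau>2$. Suppose $\|\theta\|_\infty\le\delta$, and let $v$ replace $\theta$ by its average on each block of length $b$. Then $|\sum_I(\theta_i-v_i)|\le2\delta\sqrt{2b|I|}$. Also $\max_I|\sum_I\epsilon_i|/\sqrt{|I|}\le\sqrt{2\log n}+O_P(1)$ \citep[Theorem~2.1]{dumbgen2001}. Hence $v$ is feasible with probability tending to one when $b$ is a small multiple of $\sigma^2\delta^{-2}\log n$. That bound is therefore $O\{n\delta^2/(\sigma^2\log n)\}$, which is $o(n)$ whenever $\delta=o(\sigma\sqrt{\log n})$. It remains preferable for a few strong extrema, and one can take the larger of the two bounds after splitting $\alpha$.
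\end{remark}

\subsection{Optimal counting for Gaussian process signals}

\textbf{Assumption G.} The vector $\theta$ consists of the first $n$ terms of a fixed centered stationary Gaussian sequence. Its covariance function $k$ satisfies $\sum_j|k(j)|^{1/2}<\infty$, and its spectral density $s(\omega)=\sum_jk(j)e^{ij\omega}$ is strictly positive.

Squared exponential and Mat\'ern processes sampled at any fixed spacing satisfy Assumption G. Their covariances decay exponentially, and $s$ is the periodization of a positive function. Under Assumption G, $M(\theta)/n$ converges almost surely to a positive constant. We now let $\sigma$ depend on $n$. Probabilities refer to both signal and noise, but honesty is still required for every $\theta\in\RR^n$.

\begin{thm}\label{thm:gauss}
Suppose Assumption G holds, and let $\eta>0$. There are constants $c,C>0$, depending only on $\alpha$, $\eta$ and the covariance $k$, with the following property. Let $\Mt$ be any sequence of honest bounds, which may depend on $k$. For all large $n$, each inequality below holds with probability at least $1-\alpha-\eta$.

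(i) If $1\le\sigma\le n^{1/8}$, then $\Mh\ge cn$, and
\[
M(\theta)-\Mh\le Cn\sqrt{\frac{\log(2\sigma)}{\log n}},\qquad
M(\theta)-\Mt\ge cn\sqrt{\frac{\log(2\sigma)}{\log n}} .
\]

(ii) If $n^{1/8}\le\sigma\le cn^{1/4}$, then
\[
\Mh\ge c\,\frac{n^{3/2}}{\sigma^4},\qquad\Mt\le C\,\frac{n^{3/2}}{\sigma^4}.
\]

(iii) If $\sigma\ge Cn^{1/4}$, then $\Mt\le0$.
\end{thm}

An upper bound on $\Mt$ at one noise level also holds at all larger levels, because one can always add noise. Thus for $\sigma\ge1$, an honest bound can capture a fraction $1-o(1)$ of the extrema exactly when $\log\sigma=o(\log n)$.

\begin{remark}
Counting remains possible when locating is not. The covariance matrix of the posterior mean of $\theta$ has norm at most $\|s\|_\infty^2/\sigma^2$. As $\sigma\to\infty$, the posterior probability of an extremum at any given index therefore converges to its prior probability. Yet almost all extrema are counted if $\sigma=n^{o(1)}$.
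\end{remark}

\begin{remark}
If the Gaussian model is taken on trust, the limit of $M(\theta)/n$ is a function of $k(0),k(1),k(2)$. Sample covariances estimate these consistently when $\sigma=o(n^{1/4})$. Theorem~\ref{thm:gauss} shows how much of this model-based count can be verified. For $n^{1/8}\ll\sigma\ll n^{1/4}$ the verifiable fraction tends to zero. The data cannot distinguish the Gaussian signal from rare bursts with the same covariance.
\end{remark}

\subsection{Interval estimation}

\begin{thm}\label{thm:locate}
Fix $r$, $\gamma$, $\alpha$ and $\sigma$. The procedure of Section~\ref{sec:intervals} has the following properties.

(i) For every $n$ and every $\theta\in\RR^n$, $\PP_\theta(V\le\gamma R)\ge1-\alpha$.

(ii) Let $\theta$ be the first $n$ terms of a fixed stationary ergodic sequence. Consider any sequence of reporting procedures, which may be randomized and may depend on the law of the signal. Suppose they make $R'$ claims, of which $V'$ are false, and that $\EE V'\le\gamma'\,\EE R'$ for a fixed $\gamma'<\gamma$. Then for every $\eta>0$,
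\[
\PP\{R-V\ge\EE(R'-V')-\eta n\}\to1 .
\]
\end{thm}

The competitor in part (ii) needs to be valid only on average under one law. It may be the best Bayesian procedure under the true prior whose posterior expected proportion of false claims is at most $\gamma'$; see \cite{spector2025} for the computation of procedures of this kind. Our procedure matches it without knowing the prior, and it keeps its guarantee when the signal is not stationary at all.

\begin{remark}
The comparison extends to $\gamma'=\gamma$ if some competitor at a lower level has $\liminf\EE R'/n>0$. Indeed, switching to that competitor with a small probability lowers the level strictly, at a small cost in true claims. Such a competitor exists under Assumption G. It claims a maximum on each of a set of disjoint triples whenever the posterior probability, given those three observations, exceeds $1-\gamma/2$.
\end{remark}

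\section{Discussion}\label{sec:discussion}

We have shown that many weak extrema can be counted with a guarantee that holds for every function, and we have found the limits of this in the worst case and for Gaussian process signals. For stationary ergodic signals at a fixed noise level, Bayesian statements about locations can also be matched to first order.

The errors must be Gaussian and independent, but the counting results do not need $\sigma$ exactly. Suppose independent data determine $\sigma$ up to a relative error $\varepsilon\le1/2$. The law of a standardized window then changes by at most $C\sqrt K\varepsilon$ in total variation. Adding $CN\sqrt K\varepsilon\|\psi\|_\infty$ to $t_\ell(\psi)$ restores validity. Two replicates of the experiment give $\varepsilon=O(n^{-1/2})$ with high probability, which leaves the orders in Theorems~\ref{thm:count} and~\ref{thm:gauss} unchanged.

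These results describe what is statistically possible, and we make no claim about performance at moderate sample sizes. Theorem~\ref{thm:gauss} shows that the convergence of any honest count is necessarily logarithmic. The interval procedure searches over a large class of rules and is not computationally efficient. Theorems~\ref{thm:gauss} and~\ref{thm:locate} assume a fixed sampling rate, so the number of extrema is of order $n$. Their analogues for increasing sampling rates remain open, as does the exact constant in Theorem~\ref{thm:gauss}(i).

\appendix
\section{Proofs}

Constants $c,C$ may change from line to line. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\He_l$ for the monic Hermite polynomials, which satisfy $\int\He_l^2\phi=l!$. We use the inequality $\|u\|_1\le C(\|\hat u\|_2+\|\hat u'\|_2)$, which follows from the Cauchy--Schwarz inequality and Plancherel's theorem. We also use three classical facts.

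\textbf{(F1)} Cram\'er's inequality states that $|\He_l(x)|\le1.09\sqrt{l!}\,e^{x^2/4}$ \citep[22.14.17]{abramowitz1964}.

\textbf{(F2)} A polynomial $P$ of degree $d$ satisfies $\|P\|_{L^4(\phi)}\le3^{d/2}\|P\|_{L^2(\phi)}$ \citep[Chapter~5]{janson1997}. By H\"older's inequality, $\|P\|_{L^2(\phi)}\le3^d\|P\|_{L^1(\phi)}$.

\textbf{(F3)} The $m$-point Gauss quadrature rule $\Gamma_m$ for $N(0,1)$ is a symmetric probability measure on the zeros of $\He_m$. It has the same moments as $N(0,1)$ up to order $2m-1$, and none of its even moments exceeds the normal one. Its nodes are at least $\pi/\sqrt{m+1/2}$ apart. For odd $m$ it has mass $\lambda_m=(m-1)!!/m!!\le2/\sqrt m$ at zero. In that case the Markov--Stieltjes construction gives a polynomial $p^+$ of degree at most $2m-2$ with $p^+(x)\ge\ind\{x\ge0\}$ on $\RR$ and equality at every node. See \citet[Sections~3.4, 3.41 and~6.3]{szego1975}.

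\subsection{Proof of Lemma~\ref{lem:count}}

The indices of a chain are alternately \emph{high} and \emph{low}. If two neighboring indices have the same type, we can \emph{merge} them by keeping the one with the more extreme value. This does not shrink the adjacent differences.

(i) Every $(\delta+\delta')$-chain of $v$ is a $\delta'$-chain of $v'$.

(ii) Remove the changed index from a longest chain, if it occurs there. If it was interior, merge its two neighbors. At most two indices are lost.

(iii) Splitting a chain of $v$ gives the upper bound. The lower bound is trivial if $M_\delta(v')$ or $M_\delta(v'')$ is zero. Otherwise take a longest chain in each part. If the two indices at the junction have opposite types, delete the first. Then merge the two indices at the junction. At least $M_\delta(v')+M_\delta(v'')+2$ indices remain.

(iv) Given a chain of blocks, choose a maximizing index in each high block and a minimizing index in each low block.

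(v) A sign change of the nonzero increments involves at least three indices, so it lies in at most $K-2$ windows. This gives the first inequality. For the second, fix a residue of $j$ modulo $K$. The corresponding windows and two end pieces of length less than $K$ partition $v$, with at most $N/K+1$ cuts. By (iii), the sum over these windows is at least $M_\delta(v)-2N/K-2K-2$. Now sum over the $K$ residues and use $1/(K-2)\ge1/K$. \qed

\subsection{Proof of Lemma~\ref{lem:base}}

(i) By scaling, $\|\kappa_\Omega\|_1$ is the $L^1$ norm of the function with Fourier transform $\hat h(t)e^{\Omega^2t^2/2}$. It is therefore at most $C(1+\Omega^2)e^{\Omega^2/2}\le C_0e^{\Omega^2}$. The bound on the supremum norm follows because $0\le M_\delta\le K$.

The convolution $\kappa_\Omega*\phi$ is the density of $U/\Omega$. Hence $\bar\psi_{K,\Omega,\delta}(v)=\EE M_\delta(v+Z)-2Kp$, where $Z$ has independent coordinates distributed as $U/\Omega$. Let $B$ be the number of coordinates with $|Z_i|>\delta/2$. Setting these coordinates to zero and using Lemma~\ref{lem:count}(i) and (ii), we get
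\[
M_{2\delta}(v)-2B\le M_\delta(v+Z)\le M(v)+2B .
\]
Since $\EE B=Kp$, the claim follows.

(ii) The Fourier transform of $x^ie^{-x^2/16}$ has modulus $C\,8^{i/2}|\He_i(\sqrt8\,\omega)|e^{-4\omega^2}$. By (F1) this is at most $C\,8^{i/2}\sqrt{i!}\,e^{-2\omega^2}$. The noise in $(a,b)$ has a covariance matrix with eigenvalues $1$ and $3$, so its characteristic function is at least $e^{-3|\omega|^2/2}$. Divide the Fourier transform of $a^ib^jW(a,b)$ by this characteristic function. The quotient has modulus at most $C\,8^{(i+j)/2}\sqrt{i!\,j!}\,e^{-|\omega|^2/2}$. Its inverse transform, evaluated at the two increments, is the required $\psi_{ij}$. \qed

\subsection{Proofs of Theorem~\ref{thm:count} and Corollary~\ref{cor:stat}}

\textbf{Step 1: validity.} The coordinates of $z$ are independent normal variables with unit variance and mean vector $v=\sqrt\ell\,\theta^{(\ell)}/\sigma$. Changing one of them changes $S_\ell(\psi)$ by at most $2K\|\psi\|_\infty/(K-2)\le6\|\psi\|_\infty$. The bounded differences inequality \citep{mcdiarmid1989} gives
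\[
\PP_\theta\{|S_\ell(\psi)-\EE_\theta S_\ell(\psi)|>t\}\le2\exp\{-t^2/(18N\|\psi\|_\infty^2)\}.
\]
By a union bound, there is an event $\mathcal A$ of probability at least $1-\alpha$ on which $|S_\ell(\psi)-\EE_\theta S_\ell(\psi)|\le t_\ell(\psi)$ for all $\ell$ and all base functions $\psi$.

Let $\psi=\sum_kc_k\psi_k$ be a certificate. By Lemma~\ref{lem:count}(v) and (iv),
\[
\sum_kc_k\EE_\theta S_\ell(\psi_k)=\frac1{K-2}\sum_j\bar\psi(v^{[j]})\le M(v)\le M(\theta).
\]
Consequently, on $\mathcal A$, for every certificate in \eqref{eq:Mhat},
\begin{equation}\label{eq:sandwich}
\frac1{K-2}\sum_j\bar\psi(v^{[j]})-2\sum_k|c_k|t_\ell(\psi_k)\le\Mh\le M(\theta).
\end{equation}

\textbf{Step 2: choice of certificate.} Put $d=\delta\sqrt\ell/\sigma$ and $t=d\sqrt{\log N}$, so that $t\le\log N$ and $M_d(v)=M_\delta(\theta^{(\ell)})$. Since $\Mh\ge0$, we may assume that $t\ge1$ and that $N$ exceeds a large constant. Let $K=3+\lfloor t/(16\log C_0)\rfloor$. Let $\Omega$ be the largest power of two with $K\Omega^2\le(\log N)/16$, and let $\delta'$ be the power of two in $(d/4,d/2]$. Take $\psi=\psi_{K,\Omega,\delta'}$.

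Then $K\asymp t$, and Chebyshev's inequality gives $p\le C/(\Omega\delta')^2\le CK/t^2\le C/t$. By Lemma~\ref{lem:base}, $\|\psi\|_\infty\le CKN^{1/8}$. Also $\log\{1/w(\psi)\}\le C\log N$. Thus $t_\ell(\psi)\le CN^{3/4}\sqrt{\log(2\ell/\alpha)}$. By Lemmas~\ref{lem:base}(i) and~\ref{lem:count}(v),
\[
\frac1{K-2}\sum_j\bar\psi(v^{[j]})\ge M_d(v)-\frac{2N}K-2K-2-12Np\ge M_d(v)-\frac{CN}t .
\]
Inserting these bounds in \eqref{eq:sandwich} proves Theorem~\ref{thm:count}.

\textbf{Step 3: stationary signals.} Take $\delta_n=\min\{(\sigma/\sqrt{\log n})^{1/2},\sigma\sqrt{\log n}\}$. Then $\delta_n\to0$, and the error in \eqref{eq:oracle} with $\ell=1$ is $o(n)$. Cut $\theta$ into pieces of a fixed length $K$. Lemma~\ref{lem:count}(iii) and stationarity give
\[
\frac1n\EE\{M(\theta)-M_{\delta_n}(\theta)\}\le\frac1K\EE\{(M-M_{\delta_n})(\theta_1,\dots,\theta_K)\}+\frac2K+\frac Kn .
\]
For every fixed vector, $M_\delta=M$ once $\delta$ is small enough. The first term therefore tends to zero by dominated convergence. Since $K$ is arbitrary, Markov's inequality proves the corollary. \qed

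\subsection{Proof of Theorem~\ref{thm:lower}}

We may take $\sigma=1$. Put $\varepsilon=1/(4\sqrt{\log n})$ and $J=\lceil4A\rceil$, so that $J\varepsilon\ge\delta$. Define
\[
u(x)=\frac{h(x)}{h(0)}\prod_{j=1}^J\Big(1-\frac{x^2}{j^2}\Big).
\]
This is an even Schwartz function whose Fourier transform is supported in $[-1,1]$. Let $\mu$ be the finite signed measure with mass $(-1)^ju(j)$ at $j\varepsilon$ for $j\in\ZZ$. By Poisson summation, $\hat\mu(\omega)=0$ for $|\varepsilon\omega|\le2$. In particular, its positive and negative parts have the same mass $Z\ge1$, which depends only on $A$.

Set $G_0=\mu_+/Z$ and $G_1=\mu_-/Z$. Both are symmetric probability measures. We have $G_0(\{0\})=1/Z$ and $G_1(\{0\})=0$, and all their other atoms exceed $\delta$ in absolute value.

Let $\chi$ be a smooth function equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\phi_1$ have Fourier transform $e^{-\omega^2/2}\{1-\chi(\varepsilon\omega)\}$. Then $\mu*\phi=\mu*\phi_1$, and so
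\[
\|G_0*\phi-G_1*\phi\|_1\le2\|\phi_1\|_1\le Ce^{-1/(4\varepsilon^2)}=Cn^{-4}.
\]
For $e=0,1$, let $\Pi_e$ be the prior under which $\theta_i=0$ for odd $i$, and the $\theta_i$ for even $i$ are independent with law $G_e$. The two resulting laws of $y$ are at total variation distance $O(n^{-3})$.

Under either prior every nonzero increment exceeds $\delta$ in absolute value, so $M_\delta(\theta)=M(\theta)$. Each nonzero interior coordinate is an extremum. The run of zeros between two successive nonzero coordinates contributes one more exactly when their signs agree. By symmetry and the law of large numbers, $M(\theta)/n$ tends to $\frac34(1-1/Z)$ under $\Pi_0$ and to $\frac34$ under $\Pi_1$.

By honesty, $\Mt\le\{\frac34-\frac1{2Z}\}n$ with probability at least $1-\alpha-o(1)$ under $\Pi_0$, and hence also under $\Pi_1$. Thus, under $\Pi_1$, $\Mt\le M_\delta(\theta)-n/(4Z)$ with probability at least $1-\alpha-o(1)$. Some $\theta$ in the support of $\Pi_1$ attains at least this average probability. \qed

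\subsection{Proof of Theorem~\ref{thm:gauss}}

A stationary Gaussian sequence with a spectral density is mixing. The ergodic theorem therefore applies to it along blocks of any fixed length. The bounds on $\Mh$ use \eqref{eq:sandwich} conditionally on $\theta$.

\subsubsection{The bound on $M(\theta)-\Mh$ in (i)}

\textbf{Step 1: a polynomial minorant.} Let $m$ be odd, take $p^+$ from (F3), and put $p^-(x)=1-p^+(-x)$. Then
\[
p^-\le\ind_{(0,\infty)}\le p^+,\qquad\int p^\pm\phi=\frac{1\pm\lambda_m}2 .
\]
We combine these by Selberg's device for minorizing a product \citep[see][]{barton2001}. Write $A^\pm=p^\pm(a)$, $B^\pm=p^\pm(-b)$, $A=\ind\{a>0\}$ and $B=\ind\{b<0\}$. Let
\[
E=(A^+-A^-)B^++A^+(B^+-B^-),\qquad L(a,b)=A^+B^+-E .
\]
Since $0\le A^+B^+-AB=(A^+-A)B^++A(B^+-B)\le E$, we have $0\le AB-L\le E$. Hence $P_m(a,b)=L(a,b)+L(-a,-b)$ has degree at most $4m$ and satisfies
\begin{equation}\label{eq:minorant}
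P_m(a,b)\le\ind\{ab<0\},\qquad\iint[\ind\{ab<0\}-P_m(a,b)]\phi(a)\phi(b)\,da\,db\le4\lambda_m .
\end{equation}

Now let $(a,b)$ be two consecutive increments of $\theta/\sigma$. Their covariance matrix is $\sigma^{-2}$ times a fixed positive definite matrix. Let $\tau^2\asymp\sigma^{-2}$ be its largest eigenvalue. The density of $(a,b)$ is at most $C$ times that of $N(0,\tau^2I_2)$. Define
\[
T_m(a,b)=\sum_{l=0}^m\frac{\{(a^2+b^2)/16\}^l}{l!},\qquad Q(a,b)=P_m(a/\tau,b/\tau)\,T_m(a,b)=\sum_{i,j}c_{ij}a^ib^j .
\]
The product $T_mW$ is the probability that a Poisson variable with mean $(a^2+b^2)/16$ is at most $m$. Thus $0\le T_mW\le1$ and $1-T_mW\le(a^2+b^2)/(16m)$. It follows that $QW\le\ind\{ab<0\}$, so $\sum c_{ij}\psi_{ij}$ is a certificate. By \eqref{eq:minorant} and $\sigma\ge1$,
\begin{equation}\label{eq:gap}
\EE[\ind\{ab<0\}-QW]\le\EE[\ind\{ab<0\}-P_m(a/\tau,b/\tau)]+\EE(1-T_mW)\le\frac C{\sqrt m}.
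\end{equation}

\textbf{Step 2: size of the coefficients.} For a polynomial $P=\sum d_{ij}a^ib^j$ put
\[
|P|_*=\sum_{i,j}|d_{ij}|\,8^{(i+j)/2}\sqrt{i!\,j!}.
\]
Since $(i+i')!\le2^{i+i'}i!\,i'!$, we have $|PP'|_*\le2^{(\deg P+\deg P')/2}|P|_*|P'|_*$.

By (F2), the coefficients of $p^\pm$ in the orthonormal basis $\He_l/\sqrt{l!}$ are at most $C^m$. For $l=i+2j$, the coefficient of $x^i$ in $\He_l/\sqrt{l!}$ has modulus $\sqrt{l!}/(i!\,j!\,2^j)\le2^{l/2}/\sqrt{i!}$. Hence $|p^\pm|_*\le C^m$, and so $|P_m|_*\le C^m$. Each monomial of $T_m$ contributes at most one to $|T_m|_*$, because $\sqrt{(2i)!}\le2^ii!$. As $1/\tau\le C\sigma$, we conclude that $|Q|_*\le(C_1\sigma)^{4m}$ for a constant $C_1\ge2$.

\textbf{Step 3: choice of degree.} Take the largest odd $m$ with $(C_1\sigma)^{4m}\le n^{1/4}$. If there is none, then $\log(2\sigma)/\log n$ is bounded below and the claim is trivial. Otherwise $m\asymp\log n/\log(2\sigma)$. By Lemma~\ref{lem:base}(ii),
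\[
\sum_{i,j}|c_{ij}|\,t_1(\psi_{ij})\le C|Q|_*\sqrt{n\log(m+2)}=o(n/\sqrt m).
\]
Almost surely $\theta$ has no ties, so $M(\theta)$ is the sum of $\ind\{ab<0\}$ over all windows of length three. By \eqref{eq:gap} and Markov's inequality, the sum of the nonnegative terms $\ind\{ab<0\}-QW$ is at most $Cn/(\eta\sqrt m)$ with probability at least $1-\eta$. Now apply \eqref{eq:sandwich} with $\ell=1$ and $K=3$.

\subsubsection{The lower bounds on $\Mh$ in (i) and (ii)}

As $\ell\to\infty$, the variance of $\sqrt\ell\,\theta_1^{(\ell)}$ tends to $s(0)>0$, and the covariances between distinct normalized block averages tend to zero. We can therefore fix $\ell$ so that two consecutive increments $(a,b)$ of $\sqrt\ell\,\theta^{(\ell)}/\sigma$ are negatively correlated. The variable $X=\sigma^2ab$ does not depend on $\sigma$.

Multiplying the density of $(a,b)$ by $W$ changes only the diagonal of its precision matrix, so the correlation stays negative. Thus $-\EE(XW)>0$. This expectation is continuous in $\sigma^{-2}\in[0,1]$ and positive at zero, so it is at least $2\mu$ for a constant $\mu>0$.

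For $t>0$,
\[
\{1-(1+tX)^2\}W=(-2t\sigma^2ab-t^2\sigma^4a^2b^2)W\le\ind\{ab<0\}.
\]
Hence $\psi=-2t\sigma^2\psi_{11}-t^2\sigma^4\psi_{22}$ is a certificate. The ergodic theorem applies to $X^2$. It applies to $XW$ uniformly in $\sigma^{-2}\in[0,1]$, because $XW$ is Lipschitz in that parameter with an integrable constant. So with probability tending to one, the sum of $\bar\psi$ over the windows is at least $(N-2)(2\mu t-Ct^2)$. By \eqref{eq:sandwich}, with probability at least $1-\alpha-o(1)$,
\[
\Mh\ge c_2nt-C_2\{nt^2+\sqrt n\,t\sigma^2+\sqrt n\,t^2\sigma^4\}.
\]
Take $t=c_3\min(1,\sqrt n/\sigma^4)$ with $c_3$ small. If $1\le\sigma\le cn^{1/4}$ with $c$ small, the right side is at least $c_2nt/2$. This proves both bounds.

\subsubsection{The bound on $M(\theta)-\Mt$ in (i)}

\textbf{Step 1: a prior with fewer extrema.} Fix $\tau>0$ with $\tau^2<\min s$. Write $\theta=g+\tau\xi$, where $g$ is stationary Gaussian with spectral density $s-\tau^2$, and the $\xi_i$ are standard normal and independent of each other and of $g$. Put
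\[
\rho^2=\frac{\tau^2}{\tau^2+\sigma^2},\qquad m=\Big\lceil\frac{\log n}{\log(1/\rho^2)}\Big\rceil\asymp\frac{\log n}{\log(2\sigma)} .
\]
Cut the indices into blocks of length five, and let $j$ run over the centers of the complete blocks. Let $\mathcal F$ be generated by $g$ and all $\xi_i$ with $i$ not a center. The event and the threshold
\[
E_j=\{\theta_{j-2}<\theta_{j-1},\ \theta_{j+1}>\theta_{j+2}\},\qquad u_j=\frac{\min(\theta_{j-1},\theta_{j+1})-g_j}\tau
\]
are $\mathcal F$-measurable. On $E_j$, in the absence of ties, the number of extrema at $j-1,j,j+1$ is $1+2\cdot\ind\{\xi_j<u_j\}$. No other extremum depends on $\xi_j$.

Let $D(u)=\Phi(u)-\Gamma_m((-\infty,u))$. Define $\theta^*$ by replacing $\xi_j$ with an independent draw from $\Gamma_m$ whenever $E_j$ occurs and $D(u_j)>0$. Almost surely $\theta^*$ has no ties. Hence
\[
\Delta:=\EE\{M(\theta)\mid\mathcal F\}-\EE\{M(\theta^*)\mid\mathcal F\}=2\sum_j\ind_{E_j}D_+(u_j).
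\]

\textbf{Step 2: size of the reduction.} By (F3), the nodes of $\Gamma_m$ cut $[-1,1]$ into at most $C\sqrt m$ pieces. On a piece of length $L$ the function $D$ has slope at least $\phi(1)$, so the integral of $|D|$ there is at least $\phi(1)L^2/4$. The function $D$ is odd almost everywhere. By the Cauchy--Schwarz inequality,
\[
\int_{-1}^1D_+=\frac12\int_{-1}^1|D|\ge\frac c{\sqrt m}.
\]
Choose $B$ so large that, with probability tending to one, $|g_i|\le B$ throughout at least half of the blocks. Condition on $g$ and consider such a block. The four noncentral coordinates of $\theta$ are independent normal variables with bounded means and variance $\tau^2$. The measure $\PP(E_j,\,u_j\in\cdot\mid g)$ therefore has density at least $c$ on $[-1,1]$. The terms of $\Delta$ are bounded and independent given $g$, and $n/\sqrt m\gg\sqrt n$. By Chebyshev's inequality there is $c_4>0$ such that $\Delta\ge3c_4n/\sqrt m$ with probability tending to one.

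\textbf{Step 3: indistinguishability.} Given $\mathcal F$, the observations are independent under both priors, and their laws differ only at the modified centers. At such a center the standardized observation is $N(0,1)$ under the original prior. Under the new prior it is $\rho X+\sqrt{1-\rho^2}\,\epsilon$ with $X\sim\Gamma_m$. As in \cite{wu2010}, Mehler's formula gives
\[
\chi^2=\sum_{l\ge2m}\rho^{2l}\,\frac{\{\EE\He_l(X)\}^2}{l!}\le\frac{C\rho^{4m}}{1-\rho^2}\le\frac C{n^2}.
\]
Here we used (F1) and the bound $\EE e^{X^2/4}\le\sqrt2$, which follows from (F3). Summing over the centers, the two joint laws of $y$ and the variables generating $\mathcal F$ are at total variation distance $o(1)$.

\textbf{Step 4: conclusion.} Let $\bar M=\EE\{M(\theta)\mid\mathcal F\}$. Given $\mathcal F$, both $M(\theta)$ and $M(\theta^*)$ have variance $O(n)$. By honesty and Step 2, the event $\{\Mt\le\bar M-2c_4n/\sqrt m\}$ has probability at least $1-\alpha-o(1)$ under the new prior. By Step 3, the same holds under the original prior. There $M(\theta)\ge\bar M-c_4n/\sqrt m$ with probability tending to one, and the claim follows.

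\subsubsection{The bounds on $\Mt$ in (ii) and (iii)}

\textbf{Step 1: a sum of sparse filters.} For an integer $L\ge1$ write
\[
s(\omega)=s_0(\omega)+\sum_{j>L}|k(j)|\,\big|1+\operatorname{sign}\{k(j)\}e^{ij\omega}\big|^2 .
\]
Then $s_0$ is an even trigonometric polynomial of degree at most $L$. Fix $L$ so large that $s_0>0$. By the Fej\'er--Riesz theorem, $s_0$ is the squared modulus of the transfer function of a real filter of length $L+1$. We can thus represent the signal as
\[
\theta=\sum_la_l*\xi^{(l)} .
\]
Here the $\xi^{(l)}$ are independent standard Gaussian white noise sequences, and each nonzero filter $a_l$ has at most $L+1$ nonzero entries. By Assumption G, $A=\sum_l\|a_l\|_1<\infty$.

Put $p_l=\|a_l\|_1/A$ and $\sigma_l^2=\sigma^2/(A^2p_l)$. Then $\sum_l\sigma_l^2|\hat a_l(\omega)|^2\le\sigma^2$ for all $\omega$. So the noise can be written as $\sum_l\sigma_l\,a_l*\zeta^{(l)}$ plus an independent Gaussian sequence, where the $\zeta^{(l)}$ are further independent white noise sequences. Consequently $y$ is a fixed randomized function of the variables
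\begin{equation}\label{eq:innov}
\xi_i^{(l)}/\sigma_l+\zeta_i^{(l)} ,
\end{equation}
and for each $l$ it involves at most $(L+1)n$ of them.

\textbf{Step 2: rare bursts.} Let $\beta=B\sqrt n/\sigma^4$, where $B\ge2A^2$ is a constant to be chosen. If $\beta>1$, the bound in (ii) follows from honesty and $M(\theta)\le n$. Otherwise put $\pi_l=\beta p_l$. Define $\theta^*$ by replacing the $\xi_i^{(l)}$ with independent variables that equal $\pm\pi_l^{-1/2}$ with probability $\pi_l/2$ each, and zero otherwise.

Let $\nu=A^2/(\beta\sigma^2)$. Since $\sigma\le n^{1/4}$, we have $\nu\le A^2/B\le1/2$. Originally $\xi_i^{(l)}/\sigma_l$ is $N(0,\pi_l\nu)$. After the replacement it equals $\pm\sqrt\nu$ with total probability $\pi_l$. The two laws are symmetric and have equal variances. Their moments of order $2j$ differ by a number $d_j$ with
\[
|d_j|\le\pi_l\nu^j+(2j-1)!!\,(\pi_l\nu)^j .
\]
The density of $N(0,1+\pi_l\nu)$ is at least $\phi/\sqrt2$. Expanding in Hermite polynomials and using $\{(2j-1)!!\}^2\le(2j)!$, we find that the $\chi^2$ divergence of the new law of \eqref{eq:innov} from the old one is at most
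\[
\sqrt2\sum_{j\ge2}\frac{d_j^2}{(2j)!}\le C\pi_l^2\nu^4 .
\]
Kullback--Leibler divergence is bounded by $\chi^2$ divergence, adds over independent coordinates, and does not increase under randomized maps. The divergence between the two laws of $y$ is therefore at most
\[
Cn\beta^2\nu^4=\frac{CA^8n}{\beta^2\sigma^8}=\frac{CA^8}{B^2}.
\]
By Pinsker's inequality we can choose $B$ so that their total variation distance is at most $\eta/2$.

The expected number of nonzero coordinates of $\theta^*$ is at most $(L+1)\beta n$. By Lemma~\ref{lem:count}(ii) and Markov's inequality, $M(\theta^*)\le4(L+1)\beta n/\eta$ with probability at least $1-\eta/2$. By honesty, $\Mt$ obeys this bound with probability at least $1-\alpha-\eta/2$ under the new prior. It then does so with probability at least $1-\alpha-\eta$ under the original prior. This proves the bound in (ii).

\textbf{Step 3: undetectable signals.} The eigenvalues of the covariance matrix of $\theta$ are at most $\|s\|_\infty$. Hence the Kullback--Leibler divergence of the law of $y$ from $N(0,\sigma^2I_n)$ is at most $n\|s\|_\infty^2/(4\sigma^4)$. For $\sigma\ge Cn^{1/4}$ with $C$ large, the total variation distance is at most $\eta$. Honesty at $\theta=0$ gives (iii). \qed

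\subsection{Proof of Theorem~\ref{thm:locate}}

We may take $\sigma=1$.

\subsubsection{Proof of (i)}

The set of $v$ for which a given claim is true is open. The probability that $q(v+\epsilon,\upsilon)$ contains the claim is continuous in $v$. Therefore $F_q$ is lower semicontinuous, with values in $[0,K]$. It follows that $F_{q,m}$ is $m$-Lipschitz for the $\ell^1$ norm and increases pointwise to $F_q$ as $m\to\infty$.

As in Lemma~\ref{lem:base}, $\bar\psi_{q,m}(v)=\EE F_{q,m}(v+Z)-1/m$, where now $\EE\|Z\|_1=1/m^2$. Thus
\begin{equation}\label{eq:Fq}
F_{q,m}-2/m\le\bar\psi_{q,m}\le F_q .
\end{equation}
In each window, subtract the number of true claims from $\psi_{q,m}(y^{[j]})$. For fixed $\theta$ these differences are independent, have nonpositive means, and are bounded in absolute value by $\|\psi_{q,m}\|_\infty+K$. By Hoeffding's inequality, $\widehat T_k$ exceeds the number of true claims of the $k$th pair with probability at most $\alpha/\{nk(k+1)\}$.

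So with probability at least $1-\alpha/n$, every $\widehat T_k$ is a valid lower bound. On this event, if a pair is selected, then $R-V\ge\widehat T_k\ge(1-\gamma)R$. The empty report also satisfies $V\le\gamma R$.

\subsubsection{Proof of (ii)}

It suffices to argue along a subsequence on which $\EE R'/n\to R_0$ and $\EE(R'-V')/n\to T_0$. We may assume $T_0>0$. Then $R_0>0$ and $T_0\ge(1-\gamma')R_0>(1-\gamma)R_0$. Choose $\varepsilon>0$ with
\begin{equation}\label{eq:slack}
3\varepsilon<\eta,\qquad T_0-3\varepsilon>(1-\gamma)(R_0+2\varepsilon).
\end{equation}
For a rule $q$ of length $K$, let $R(q)$ and $T(q)$ be its expected numbers of claims and of true claims on one window, under the stationary law. Note that $T(q)=\EE F_q(\theta_1,\dots,\theta_K)$.

\textbf{Step 1: posterior probabilities are nearly local.} Extend the signal and the observations to all of $\ZZ$. For a claim on an interval $I$, let $p$ be its conditional probability of being true given all observations. Let $p_L$ be the conditional probability given the observations within distance $L$ of $I$. Up to translation there are finitely many claims. By martingale convergence and stationarity, $\EE|p-p_L|\le\varepsilon_L$ for all claims, where $\varepsilon_L\to0$.

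Conditional expectation is a contraction in $L^1$. So the same bound holds if $p$ is replaced by the conditional probability given any set of observations that includes those within distance $L$ of $I$.

\textbf{Step 2: reduction of the competitor to a rule.} Fix $L$, $K$ and a sample size $n_0\ge K$ in the subsequence. Take $b=\lfloor n_0/K\rfloor$ consecutive blocks of length $K$ in $\{1,\dots,n_0\}$. Define a randomized rule $q_0$ as follows. Choose a block uniformly, and treat the input as the observations in that block. Draw the other observations from their conditional law given the input. Run the competitor, and keep the claims that lie in the block at distance at least $L$ from both of its ends. As a kernel into a finite set, $q_0$ can be written as a measurable function of the input and one uniform variable.

By stationarity, the completed observations have the law of $(y_1,\dots,y_{n_0})$. Hence $R(q_0)\le\EE R'/b$, where $R'$ refers to sample size $n_0$. Summed over all blocks, at most $CLb+CK$ claims of any report are discarded.

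To compute $T(q_0)$, we weight each kept claim by its conditional probability of being true given the observations in its block. To compute the competitor's expected number of true claims, we weight it by the conditional probability given $y_1,\dots,y_{n_0}$. By Step 1, these weights differ by at most $2\varepsilon_L$ in $L^1$. A block admits at most $2rK$ possible claims, so
\[
T(q_0)\ge\frac{\EE(R'-V')-CK}b-CL-4rK\varepsilon_L .
\]
Choose $L$ large, then $K$ large, and then $n_0$ large. This gives $R(q_0)/K\le R_0+\varepsilon$ and $T(q_0)/K\ge T_0-\varepsilon$.

The boxes that define simple rules generate the Borel sets. Hence there is a simple rule $q$ that differs from $q_0$ with arbitrarily small probability. By \eqref{eq:Fq} and monotone convergence, we can fix a simple $q$ and an integer $m$ with
\begin{equation}\label{eq:goodrule}
R(q)/K\le R_0+2\varepsilon,\qquad\EE\psi_{q,m}(y_1,\dots,y_K)/K\ge T_0-3\varepsilon .
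\end{equation}
Let $k$ be the position of this pair in the enumeration. It does not depend on $n$.

\textbf{Step 3: the pair is eventually eligible.} Attach an independent uniform variable $\upsilon_j$ to each index. The sequence $(\theta_j,\epsilon_j,\upsilon_j)$ is stationary and ergodic, being the product of an ergodic sequence and an i.i.d.\ one. Let $X_j$ be a fixed bounded function of $(y^{[j]},\upsilon_j)$.

By the ergodic theorem for the $K$-fold shift, the averages of $X_j$ over $j\equiv o\pmod K$ converge almost surely to some $Y_o$. By ergodicity of the unit shift, $K^{-1}\sum_oY_o=\EE X_0$. Stretch $o$ contains $n/K^2+O(1)$ windows, and the sum of $X_j$ over them is $nY_o/K^2+o(n)$. The sum over all windows is therefore $n\EE X_0/K+o(n)$.

It follows that, in probability,
\[
R_q/n\to R(q)/K,\qquad\widehat T_k/n\to\EE\psi_{q,m}(y_1,\dots,y_K)/K .
\]
By \eqref{eq:slack} and \eqref{eq:goodrule}, $\widehat T_k\ge(1-\gamma)R_q$ with probability tending to one. The selected pair then has a lower bound at least as large as $\widehat T_k$. On the event from the proof of (i), whose probability also tends to one,
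\[
R-V\ge\widehat T_k\ge\{T_0-3\varepsilon-o_P(1)\}\,n .
\]
Since $3\varepsilon<\eta$, this proves (ii). \qed

\end{document}
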